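\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\nmet}{\widetilde{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\Exp}[1]{\mathbf{E}\left[#1\right]}

\title{Flip Dynamics for Sampling Colorings:\\ A Short Proof of the $1.809\Delta$ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the flip dynamics for $k$-colorings mixes in $O(n\log n)$ steps on every $n$-vertex graph of maximum degree at most $\Delta$, provided that $\Delta\geq125$ and $k\geq1.809\Delta$. The implied constant is absolute. This theorem is due to Carlson and Vigoda (2025), whose proof reduces all local configurations to six canonical ones through a long sequence of comparisons. We keep their flip probabilities and their discount for unblocked neighbors, and show that no reduction is needed. When ties in Vigoda's coupling are split evenly, its cost can be charged to the neighbors of the disagreement one at a time, and each charge has a closed-form bound in terms of two cluster sizes.
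\end{abstract}

\section{Introduction}

Sampling a random proper coloring is a standard test problem for the Markov chain Monte Carlo method. Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree at most $\Delta$. We call the elements of $\Omega=[k]^V$ \emph{labelings}, and write $\pi$ for the uniform distribution on those that are proper colorings. For a chain with stationary distribution $\pi$, the mixing time $\Tmix(\eps)$ is the first time at which the chain is within total variation distance $\eps$ of $\pi$ from every starting state.

The Glauber dynamics recolors one vertex at a time, and Jerrum~\cite{Jerrum} showed that it mixes rapidly for $k>2\Delta$. Vigoda~\cite{Vigoda} reached $k>(11/6)\Delta$ with the \emph{flip dynamics}, which is defined as follows. Given a labeling $\sigma$ and distinct colors $c,c'$, form the graph consisting of the vertices colored $c$ or $c'$ and the edges of $G$ that have one end of each color. Its components are the \emph{$\{c,c'\}$-clusters} of $\sigma$. Clusters with different color pairs count as different, and to \emph{flip} a cluster is to exchange its two colors on its vertices. Given parameters $(P_j)_{j\geq1}$, a step from $\sigma$ has two parts:
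\begin{itemize}
\item Draw $(w,c)$ uniformly from $V\times[k]$. If $c=\sigma(w)$, hold.
\item Otherwise let $S$ be the $\{\sigma(w),c\}$-cluster containing $w$. Flip $S$ with probability $P_{|S|}/|S|$, and hold with the remaining probability.
\end{itemize}

Chen, Delcourt, Moitra, Perarnau, and Postle~\cite{CDMPP} lowered the ratio $11/6$ by about $10^{-5}$. Carlson and Vigoda~\cite{CV} lowered it to $1.809$, using the parameters
\begin{equation}
\label{eq:P}
(P_1,\dots,P_6)=(1,\ 0.324,\ 0.154,\ 0.088,\ 0.044,\ 0.011),
\qquad P_j=0\ \text{ for } j\geq7.
\end{equation}
We give a simpler proof of their main theorem, stated here with an explicit constant.

\begin{theorem}
\label{thm:main}
Let $\Delta\geq125$ and $k\geq1.809\Delta$. On every $n$-vertex graph of maximum degree at most $\Delta$, the flip dynamics with parameters \eqref{eq:P} satisfies
\[
\Tmix(\eps)\leq\left\lceil 10^4\,n\ln(2n/\eps)\right\rceil
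\qquad\text{for all } 0<\eps<1.
\]
\end{theorem}

Far fewer colors are now known to suffice for the Glauber dynamics. For sufficiently large $\Delta$, Li and Oveis Gharan~\cite{LO} obtained an optimal spectral gap above a ratio of about $1.741$, Yang~\cite{Yang} did so above $1+1/e$, and Boban et al.~\cite{Boban} proved $O_\delta(n\log n)$ mixing for $k\geq(1+\delta)\Delta$. Mizgerd~\cite{Mizgerd} proved polynomial mixing for all $k\geq\Delta+2$, and reports an independent proof by Shao and Shi. The four cited papers use much heavier analytic tools, such as Bochner inequalities, Fourier analysis, and localization. Their main theorems either assume that $\Delta$ is sufficiently large or lose factors that depend on $\Delta$. The proof below is elementary and relies on no outside result.

\subsection{Proof Overview}

We use path coupling~\cite{BD}. Take two labelings that differ at one vertex $v$, where their colors are $R$ and $B$. A neighbor $u$ of $v$ is \emph{unblocked} if, apart from $v$, no vertex of its closed neighborhood has color $R$ or $B$. It is \emph{singly blocked} if exactly one does. In units of $1/(nk)$, the expected change in Hamming distance is at most $-k$ plus a charge for each neighbor: $1.676$ if it is unblocked, $1.846$ if it is singly blocked, and $1.808$ otherwise. Only the second charge is too large. A singly blocked neighbor soon becomes unblocked, so discounting the distance for each unblocked neighbor shifts the excess onto the first charge, which has room for it.

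This plan is that of Carlson and Vigoda, and so are the ideas in Lemmas~\ref{lem:path} and~\ref{lem:discount}, which we reprove. The coupling is a variant of Vigoda's greedy coupling~\cite{Vigoda,CDMPP}. Our contribution is to remove the longest parts of the argument in~\cite{CV}.
\begin{itemize}
\item When two neighbors share a color, their cost depends jointly on four cluster sizes. In \cite[Section~4.3]{CV} it is maximized by four successive reductions, each with its own case analysis. We split ties evenly and bound the two neighbors separately, by the single inequality~\eqref{eq:two}. It applies to the true cluster sizes, so coinciding clusters need no adjusted sizes.
\item Neighbors colored $R$ or $B$ are handled in \cite[Section~5]{CV} by a separate coupling that tracks overlapping clusters. We describe all clusters in terms of $G-v$ and leave almost all of these flips unpaired. Their cost is then bounded in a few lines.
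\item We choose the discount so that the number of unblocked neighbors cancels from the final inequality. This removes the closing quadratic optimization.
\end{itemize}

Section~\ref{sec:prelim} defines the coupling, Section~\ref{sec:metric} defines the distance, and Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}.

\section{Preliminaries}
\label{sec:prelim}

We write $N(u)$ for the set of neighbors of $u$, and $N[u]=N(u)\cup\{u\}$. A \emph{disagreement} of two labelings $X,Y$ is a vertex at which they differ, and $H(X,Y)$ is the number of disagreements. The labelings are \emph{neighboring} if $H(X,Y)=1$.

\subsection{Flip Dynamics}

We run the dynamics on all of $\Omega$. A flip takes a proper coloring to a proper coloring and is undone by flipping the same cluster. So the chain is symmetric on proper colorings, and $\pi$ is stationary.

The \emph{rate} of an event is $nk$ times its probability in one step. A cluster $S$ is selected by exactly $|S|$ pairs $(w,c)$, so it flips at rate $P_{|S|}$. The total rate of all flips is at most $n(k-1)$.

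Put $g_j=P_j-P_{j+1}$. We will use the following values, all of which vanish for $j\geq7$.
\begin{equation}
\label{eq:values}
\begin{array}{c|cccccc}
j&1&2&3&4&5&6\\ \hline
P_j&1&0.324&0.154&0.088&0.044&0.011\\
(j-1)P_j&0&0.324&0.308&0.264&0.176&0.055\\
g_j&0.676&0.170&0.066&0.044&0.033&0.011\\
(j-1)g_j&0&0.170&0.132&0.132&0.132&0.055
\end{array}
\end{equation}
In particular, $jP_j\leq1$, $jg_j\leq0.676$, and $(j-2)P_j\leq0.176$ for every $j$.

\subsection{Greedy Coupling}
\label{sec:coupling}

Let $X,Y\in\Omega$ differ only at $v$, with $X(v)=R$ and $Y(v)=B$. Let $\sigma$ be their common restriction to $G-v$; clusters of $\sigma$ are always taken in $G-v$. Let $N_c$ be the set of neighbors of $v$ with color $c$, and let $d_c=|N_c|$.

For $c\neq R$, let $K_c$ be the $\{R,c\}$-cluster of $v$ in $X$, and for $u\in N_c$ let $S_u$ be the $\{R,c\}$-cluster of $u$ in $\sigma$. For $c\neq B$, define $K'_c$ and $S'_u$ in the same way, with $B$ and $Y$ in place of $R$ and $X$. Then
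\[
K_c=\{v\}\cup\bigcup_{u\in N_c}S_u,
\qquad
K'_c=\{v\}\cup\bigcup_{u\in N_c}S'_u.
\]
The clusters of $X$ are the $K_c$ together with all clusters of $\sigma$ other than the $S_u$. The clusters of $Y$ are the $K'_c$ together with all clusters of $\sigma$ other than the $S'_u$. In particular, if $u$ has a color other than $R$ and $B$, then $S_u$ is a cluster of $Y$ but not of $X$, and $S'_u$ is a cluster of $X$ but not of $Y$.

The coupling $(X,Y)\to(X',Y')$ consists of the following moves. A flip is made \emph{alone} if the other chain holds.
\begin{enumerate}
\item Each cluster $S$ of $\sigma$ that is a cluster of both $X$ and $Y$ flips in both, at rate $P_{|S|}$.
\item For each $c$ with $d_c=0$, the color of $v$ is set to $c$ in both chains, at rate $1$. If $c\in\{R,B\}$, this means that one chain holds.
\item For each $c\notin\{R,B\}$ with $d_c\geq1$:
\begin{enumerate}
\item At rate $P_{|K_c|}$, choose $u$ uniformly among the vertices of $N_c$ that maximize $|S_u|$, and flip $K_c$ in $X$ together with $S_u$ in $Y$. Symmetrically, at rate $P_{|K'_c|}$, flip $K'_c$ in $Y$ together with a largest $S'_u$ in $X$.
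\item Go through the vertices $u\in N_c$ in a fixed order. Let $q_u$ and $q'_u$ be the parts of the rates $P_{|S_u|}$ and $P_{|S'_u|}$ that are still unused when $u$ is reached. Flip $S_u$ in $Y$ together with $S'_u$ in $X$ at rate $\min\{q_u,q'_u\}$. Flip the one with the larger unused rate alone, at rate $|q_u-q'_u|$.
\end{enumerate}
\item For $c=B$ with $d_B\geq1$: if $N_B=\{u\}$ and $S_u$ is a cluster of $Y$, flip $K_B$ in $X$ together with $S_u$ in $Y$, at rate $P_{|K_B|}$. In every case, $K_B$ and those $S_u$ with $u\in N_B$ that are clusters of $Y$ flip alone at their remaining rates. The color $c=R$ is treated symmetrically.
\end{enumerate}

No pairing asks a cluster for more than its rate, because $S_u\subseteq K_c$, $S'_u\subseteq K'_c$, and $P_j$ is nonincreasing. So every cluster of either chain flips at exactly the correct rate. The moves in which $X$ flips have total rate at most $n(k-1)$. In every other move $Y$ flips $K'_R$ or some $S_u$, so these moves have total rate at most $1+|N(v)|\leq n$. The rates therefore sum to at most $nk$, and both chains hold with the remaining probability.

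\section{The Weighted Distance}
\label{sec:metric}

Let $X,Y\in\Omega$ be arbitrary, let $z$ be a disagreement, and let $u\in N(z)$. A \emph{blocker} of the ordered pair $(z,u)$ is a vertex of $N[u]\setminus\{z\}$ whose color in $X$ or in $Y$ belongs to $\{X(z),Y(z)\}$. The pair is \emph{unblocked} if it has no blocker, and \emph{singly blocked} if it has exactly one. Let $F(X,Y)$ be the number of unblocked pairs, and define
\begin{equation}
\label{eq:metric}
\nmet(X,Y)=H(X,Y)-\theta F(X,Y),
\qquad\text{where}\quad
\theta=\frac{0.132}{k+\Delta}.
\end{equation}
Since $F\leq\Delta H$ and $\theta\Delta\leq0.05$, we have $H/2\leq\nmet\leq H$. The following form of path coupling does not require $\nmet$ to be a metric.

\begin{lemma}
\label{lem:path}
Let $0<\delta<1$. Suppose that every neighboring pair $X,Y$ has a one-step coupling with $\mathbf{E}[\nmet(X',Y')]\leq(1-\delta)\nmet(X,Y)$. Then $\Tmix(\eps)\leq\lceil\delta^{-1}\ln(2n/\eps)\rceil$.
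\end{lemma}

\begin{proof}
Call $f:\Omega\to\mathbb{R}$ \emph{$L$-Lipschitz} if $|f(X)-f(Y)|\leq L\nmet(X,Y)$ for all neighboring pairs. This inequality then holds for all pairs. To see this, join $X$ to $Y$ by labelings $Z_0,\dots,Z_h$, changing the disagreements $z_1,\dots,z_h$ one at a time. Each vertex always has its color from $X$ or from $Y$, so a pair $(z_i,u)$ that is unblocked for $X,Y$ is also unblocked for $Z_{i-1},Z_i$. Hence $\sum_i\nmet(Z_{i-1},Z_i)\leq\nmet(X,Y)$.

Let $M$ be the transition matrix. If $f$ is $L$-Lipschitz and $X,Y$ are neighboring, then
\[
|Mf(X)-Mf(Y)|\leq L\,\mathbf{E}[\nmet(X',Y')]\leq(1-\delta)L\nmet(X,Y),
\]
so $Mf$ is $(1-\delta)L$-Lipschitz. The indicator of any $A\subseteq\Omega$ is $2$-Lipschitz. Therefore $|M^t(X,A)-M^t(Y,A)|\leq2n(1-\delta)^t$ for all $X,Y$. Averaging over $Y\sim\pi$ proves the lemma.
\end{proof}

\section{Coupling Analysis}
\label{sec:analysis}

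Fix neighboring labelings $X,Y$, with the notation and coupling of Section~\ref{sec:coupling}. Call $u\in N(v)$ unblocked or singly blocked if the pair $(v,u)$ is. Let $n_0$ and $n_1$ be the numbers of unblocked and singly blocked neighbors, so that $F(X,Y)=n_0$. Finally, let
\[
s=\Delta-\sum_{c:\,d_c\leq2}d_c=\bigl(\Delta-|N(v)|\bigr)+\sum_{c:\,d_c\geq3}d_c.
\]
We bound the expected changes in $H$ and in $F$ separately, and then combine them.

\subsection{Per-Neighbor Analysis}

\begin{lemma}
\label{lem:hamming}
$nk\,\Exp{H(X',Y')-1}\leq-k+1.808\Delta-0.132\,n_0+0.038\,n_1-0.04\,s$.
\end{lemma}

\begin{proof}
Give each neighbor of $v$ an \emph{allowance}: $1.676$ if it is unblocked, $1.846$ if it is singly blocked, and $1.808$ otherwise. Reduce the allowance by $0.04$ if its color $c$ has $d_c\geq3$. The allowances sum to at most $1.808\Delta-0.132n_0+0.038n_1-0.04s$.

The \emph{cost} of a move is its rate times the change it makes in $H$. Moves of type 1 cost nothing. Let $W_c$ be the total cost of the moves listed for the color $c$ in types 2--4. It suffices to show, for each of the $k$ colors, that $1+W_c$ is at most the total allowance of $N_c$. If $d_c=0$, then $W_c=-1$ and this holds.

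\medskip\noindent
\emph{Colors other than $R$ and $B$.} We divide $1+W_c$ into charges to the vertices $u\in N_c$. Fix $u$, and write $a=|S_u|$, $b=|S'_u|$, $q=q_u$, and $q'=q'_u$. We charge $u$ for its own moves of type 3(b). They make $u$ a disagreement at rate $\max\{q,q'\}$, so they cost at most
\begin{equation}
\label{eq:own}
\max\{q,q'\}+(a-1)q+(b-1)q'.
\end{equation}
It remains to share out the term $1$ and the moves of type 3(a). Flipping $K_c$ together with $S_u$ creates new disagreements only on $K_c\setminus(S_u\cup\{v\})$, and likewise for $K'_c$ and $S'_u$.

If $d_c=1$, these sets are empty, $q=g_a$, and $q'=g_b$. The charge to $u$ is at most
\begin{equation}
\label{eq:one}
1+\max\{g_a,g_b\}+(a-1)g_a+(b-1)g_b.
\end{equation}

If $d_c=2$, we charge $u$ with $1/2$ and with the moves of type 3(a) in which $u$ is chosen. Let $x$ be the rate at which $u$ is chosen for $K_c$. In such a move, the new disagreements lie in the cluster of the other vertex of $N_c$, which is no larger than $S_u$. So there are at most $a-1$ of them, unless the two clusters are distinct and both have size $a$. In that case there are $a$ of them and $x=\frac12P_{2a+1}$. Put $t=x$ in that case, and $t=0$ otherwise. These moves then cost at most $(a-1)x+t$, where
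\[
q+t\leq q+x\leq P_a
\qquad\text{and}\qquad
t\leq\tfrac12P_{2a+1}.
\]
Define $x'$ and $t'$ in the same way for $K'_c$. Adding both costs to \eqref{eq:own}, and using $\max\{q,q'\}+t+t'\leq\max\{P_a+t',P_b+t\}$, we find that the charge to $u$ is at most
\begin{equation}
\label{eq:two}
\tfrac12+\max\left\{P_a+\tfrac12P_{2b+1},\ P_b+\tfrac12P_{2a+1}\right\}+(a-1)P_a+(b-1)P_b.
\end{equation}

If $d_c\geq3$, the moves of type 3(a) cost at most $2\max_j(j-2)P_j=0.352$ in total. We share this and the term $1$ equally. Since $1.352/3<0.451$, the charge to $u$ is at most
\begin{equation}
\label{eq:three}
0.451+\max\{P_a,P_b\}+(a-1)P_a+(b-1)P_b.
\end{equation}

The three bounds are symmetric in $a$ and $b$, so assume $a\leq b$. Bounding each term by its largest value in \eqref{eq:values} gives the following upper bounds on the charge.
\[
\begin{array}{l|cccc}
&a=b=1&a=1,\ b=2&a=1,\ b\geq3&a,b\geq2\\ \hline
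d_c=1\text{, by \eqref{eq:one}}&1.676&1.846&1.808&1.510\\
d_c=2\text{, by \eqref{eq:two}}&1.577&1.846&1.808&1.494\\
d_c\geq3\text{, by \eqref{eq:three}}&1.451&1.775&1.759&1.423
\end{array}
\]
The blockers of $(v,u)$ are exactly the neighbors of $u$ that have color $R$ or $B$ in $\sigma$. So $u$ falls in the first column if and only if it is unblocked, and in the second column it is singly blocked. Every charge is therefore within its allowance.

\medskip\noindent
\emph{The colors $R$ and $B$.} By symmetry take $c=B$. A vertex of $N_B$ is its own blocker, so its allowance is at least $1.768$. Suppose first that $N_B=\{u\}$ and $S_u$ is a cluster of $Y$, of size $a$. The joint flip creates no new disagreement, and $S_u$ flips alone at rate $g_a$, so $1+W_B\leq1+ag_a\leq1.676$. Otherwise all flips are made alone. Then $K_B$ costs at most $\max_j(j-1)P_j=0.324$, and each $S_u$ that is a cluster of $Y$ costs at most $1$. If $d_B=1$ there is no such $S_u$, and $1+W_B\leq1.324$. If $d_B\geq2$, then $1+W_B\leq1.324+d_B\leq1.7d_B$.
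\end{proof}

\subsection{Gaining and Losing Unblocked Pairs}

An unblocked neighbor $u$ is blocked most quickly when its own neighbors can take both $R$ and $B$. But those neighbors are then unblocked for a new disagreement at $u$. This trade-off, from \cite[Section~4.2]{CV}, gives the next bound.

\begin{lemma}
\label{lem:discount}
$nk\,\Exp{F(X',Y')-n_0}\geq(k-\Delta-2)\,n_1-(k+\Delta+s/3)\,n_0$.
\end{lemma}

\begin{proof}
Let $u$ be singly blocked, with blocker $w$. At least $k-\Delta-2$ colors differ from $R$, from $B$, and from all colors on $N(w)$. Recoloring $w$ with any one of them is a move of type 1 and rate $1$, after which $(v,u)$ is unblocked. This gives the first term.

Now let $u$ be unblocked. The pair $(v,u)$ stays unblocked unless, in at least one chain, $v$ is recolored or some $w\in N[u]\setminus\{v\}$ receives $R$ or $B$.

The moves for a color $c$ recolor $v$ at rate $1$ if $d_c=0$, and at rate at most $2P_{d_c+1}$ otherwise. This rate is always at most $1$, and it is at most $1-d_c/3$ when $d_c\leq2$. So $v$ is recolored at total rate at most $k-(\Delta-s)/3$.

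Next fix $w\in N[u]\setminus\{v\}$, and note that $\sigma(w)\notin\{R,B\}$. Let $r_w$ be the rate of the moves that leave $v$ unchanged in both chains and give $w$ the color $R$ or $B$ in at least one. Such a move flips the $\{\sigma(w),R\}$-cluster or the $\{\sigma(w),B\}$-cluster of $w$ in $\sigma$. The moves that flip a given cluster $S$ of $\sigma$ have total rate at most $P_{|S|}$, since $S$ flips in both chains at once if it belongs to both. Hence $r_w\leq1+P_2$ unless both clusters have size $1$. If they do, then no vertex of $N[w]\setminus\{v\}$ has color $R$ or $B$, and there are two possibilities.
\begin{itemize}
\item If $w\in N(v)$, the two clusters are $S_w$ and $S'_w$, and $r_w=\max\{q_w,q'_w\}\leq1$.
\item If $w\notin N(v)$, then $w\in N(u)$ and $r_w\leq2$. Consider the joint flip of the singletons $S_u$ and $S'_u$. Its rate is at least $1-P_2$, because type 3(a) uses at most $P_2$ of the rate of each. It changes only $u$, making it a disagreement with colors $R$ and $B$, and so it creates the unblocked pair $(u,w)$.
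\end{itemize}
In every case, $r_w$ minus the rate at which $(u,w)$ becomes an unblocked pair is at most $1+P_2\leq4/3$. There are at most $\Delta$ choices of $w$, so the net rate of loss due to $u$ is at most
\[
k-\frac{\Delta-s}{3}+\frac{4\Delta}{3}=k+\Delta+\frac s3.
\]
All the ordered pairs counted in this proof are distinct, so summing over $u$ proves the lemma.
\end{proof}

\subsection{Contraction and Mixing}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Subtract $\theta$ times the bound of Lemma~\ref{lem:discount} from the bound of Lemma~\ref{lem:hamming}. The terms $-0.132n_0$ and $\theta(k+\Delta)n_0$ cancel by \eqref{eq:metric}. The coefficient of $s$ is $\theta n_0/3-0.04$, which is negative since $\theta\Delta\leq0.05$. Therefore
\begin{equation}
\label{eq:drift}
nk\,\Exp{\nmet(X',Y')-\nmet(X,Y)}\leq-k+1.808\Delta+\bigl(0.038-\theta(k-\Delta-2)\bigr)n_1.
\end{equation}
The ratio $(k-\Delta-2)/(k+\Delta)$ increases with $k$. For $k\geq1.809\Delta$ and $\Delta\geq125$ we thus have
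\[
\theta(k-\Delta-2)\geq0.132\cdot\frac{0.809-2/125}{2.809}>0.0372.
\]
Since $n_1\leq\Delta$, the right side of \eqref{eq:drift} is at most $-k+1.8088\Delta\leq-10^{-4}k$. As $\nmet(X,Y)\leq1$, Lemma~\ref{lem:path} applies with $\delta=10^{-4}/n$.
\end{proof}

\section{Conclusions}

Carlson and Vigoda prove their contraction estimate for list colorings, and the argument above covers these as well. Suppose that some vertices are pinned to fixed colors, and let the chain choose among the $n$ unpinned ones. Count each pinned vertex $7$ times in the size of a cluster, so that clusters containing one never flip. Call a pair $(z,u)$ unblocked or singly blocked only if $u$ and its blocker, if there is one, are unpinned. With these conventions the proofs go through as written, except that only unpinned neighbors are counted in the bound $1+|N(v)|\leq n$ of Section~\ref{sec:coupling}. Lists $L(v)\subseteq[k]$ with $|L(v)|\geq|N(v)|+k-\Delta$ are a special case: attach to $v$ one pinned leaf for each missing color.

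The hypothesis $\Delta\geq125$ served only to absorb the term $2\theta n_1$ in \eqref{eq:drift}. For any $\Delta\geq1$ and $k\geq1.8081\Delta+0.1$, we have $\theta(k-\Delta)>0.03798$ and $2\theta\Delta<0.095$. The right side of \eqref{eq:drift} is then at most $-k+1.80802\Delta+0.095\leq-4\cdot10^{-5}k$, so the mixing time is $O(n\log n)$ in this range too.

In view of~\cite{Boban}, this ratio is far from optimal. It would be interesting to know whether an argument of similar length can give $O(n\log n)$ mixing, with an absolute constant, at a substantially smaller ratio.

\end{document}
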